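# A Polynomial-Time Reduction for Learning with Augmented Classes on Adversarial Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning with augmented classes (LAC), classes absent from the labeled data appear at test time. The standard theory concerns the batch problem, where an unlabeled sample of a fixed testing distribution is available in training. We study unlabeled streams on which the priors of the known classes drift and the augmented instances are chosen by an adversary who sees the learner's data and state. We prove that, up to polynomial factors, this problem is computationally no harder than the batch one. For every hypothesis class, any polynomial-time batch learner can be converted, as a black box, into a polynomial-time streaming learner with excess 0-1 error $\varepsilon$ per round. The number of labeled examples does not depend on the length of the stream. When the classes are separable, the priors need not be known, and the batch learner can be replaced by a closed-set learner together with an estimator of the mixture proportion. As a consequence, multiclass linear classifiers are learnable on separable adversarial streams in polynomial time, without a margin.

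## 1 Introduction

A deployed classifier meets classes that its training data did not contain. Learning with augmented classes [1] asks it to recognize their instances while still classifying the known classes. Zhang, Zhao, Ma and Zhou [2] model the testing distribution as a mixture of known and augmented classes. They estimate the mixture proportion and then minimize an unbiased risk estimator built from labeled and unlabeled samples. They leave open the streaming setting and more general changes of the class distribution.

A stream removes the sample on which this method relies. The next augmented instance need not resemble any earlier one, and no label arrives to correct a mistake. Two lines of work address parts of this difficulty. Online label shift methods [3, 4, 5] are efficient and need no labels, but their analyses use convex losses or restrict how the distribution changes. Learners for adversarial injections [6, 7, 8] allow arbitrary instances, but they receive labels and rely on shattering or bracketing computations, which are not known to be efficient in general.

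There are reasons to doubt that efficient batch learning suffices for streams. In supervised learning, efficient PAC learnability does not imply efficient mistake-bound learnability if one-way functions exist [9]. Moreover, a batch LAC learner may be improper, and it promises nothing unless its input comes from an exact mixture. It is therefore much weaker than an empirical risk minimization oracle.

We show that efficient batch learning nevertheless suffices. The main tool is an online procedure that flags a set of small known-class probability and exchanges every other instance it receives for a piece of the known-class distribution. The exchanges are arranged so that a given two-sample test cannot notice them. A test that can detect augmented classes thus limits how many augmented instances can go unflagged. Our contributions are as follows.

1. We give an online exchange procedure, SWAP, which works for an arbitrary two-sample test and an arbitrary sequence of instances.
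2. For separable classes, we prove that batch LAC and adversarial streaming LAC with unknown priors are polynomial-time equivalent. Given a closed-set learner, both are also equivalent to mixture proportion estimation, and to testing whether an augmented class is present.
3. Without separability, we prove that batch and streaming LAC remain equivalent when the priors are supplied, as they are in the analysis of [2].

## 2 An Online Exchange Procedure for the LAC Problem

This section defines the problems and presents the procedure on which both reductions rest.

### 2.1 Problem Setup and Streaming Class Shift Condition

**Notation.** Let $\mathcal X=\{0,1\}^b$ and $\mathcal Y=[K]\cup\{\mathsf{ac}\}$. Let $\mathcal H$ be a class of functions $\mathcal X\to\mathcal Y$, taken from a family indexed by $b$ and $K$. For a possibly randomized classifier $g$, let $g_j(x)$ be its probability of predicting $j$.

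We write $Qf$ for the mean of $f$ under $Q$, and $Q_R$ for $Q$ conditioned on $x\in R$. A distribution on labeled instances also denotes its marginal on $\mathcal X$. The known classes have an unknown distribution $P$ on $\mathcal X\times[K]$, with priors $\pi_k$. The learner has $n$ independent examples from $P$, with empirical distribution $\hat P$.

**Definition 1 (Streaming Class Shift Condition).** Fix $W\ge1$. In round $t$ the environment knows $P$, the labeled data, the past stream, and all coins the learner has tossed. It chooses weights $w_t\in[0,W]^K$ with $\theta_t=\sum_k\pi_kw_{t,k}\le1$, and any distribution $A_t$ on $\mathcal X\times\{\mathsf{ac}\}$. Then $(x_t,y_t)$ is drawn from

$$P_t(x,y)=w_{t,y}\,P(x,y)+(1-\theta_t)A_t(x,y),$$

where the first term is zero for $y=\mathsf{ac}$. The learner sees $x_t$ and predicts $\hat y_t$. It is never shown $y_t$. The stream is *separable* if a fixed $h^*\in\mathcal H$ has zero error under $P$ and under every $P_t$.

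Taking $w_{t,k}\equiv\theta$ and $A_t\equiv A$ gives the class shift condition of [2]. Constant but unequal weights give its generalized version. With $W=1/\min_k\pi_k$, the priors are unrestricted.

**Batch problems.** An algorithm receives $\varepsilon$, a labeled sample from $P$, and an unlabeled sample from $P_{te}=\theta P+(1-\theta)A$. The input is separable if some $h^*\in\mathcal H$ has zero error under $P$ and $P_{te}$. Each guarantee below must hold for all admissible $P$, $A$ and $\theta$.

- A *batch learner* is also given $\theta$. It outputs a circuit whose expected error under $P_{te}$ is within $\varepsilon$ of the best in $\mathcal H$. A *separable batch learner* needs to do so only on separable inputs.
- A *closed-set learner* is a separable batch learner for $\theta=1$, that is, an ordinary PAC learner for the known classes. We may assume that it never predicts $\mathsf{ac}$.
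- A *proportion estimator* outputs $\theta$ to within $\varepsilon$, with probability at least $2/3$, on separable inputs.
- A *presence test with gap $\varepsilon$* outputs 1, on separable inputs, with probability at most $1/3$ if $\theta=1$ and at least $2/3$ if $\theta\le1-\varepsilon$.

Throughout, "poly" means polynomial in $b,K,W,1/\varepsilon$. An algorithm for a batch problem is *efficient* if it uses poly samples and polynomial time. Algorithms may sample exactly from explicit rational distributions.

**Streaming problem.** An *efficient streaming learner* uses $n=\mathrm{poly}$ labeled examples and poly time per round. For every $T$ and every $h\in\mathcal H$, it guarantees

$$\mathbb E\sum_{t=1}^T\big(\mathbb 1[\hat y_t\ne y_t]-\mathbb 1[h(x_t)\ne y_t]\big)\le\varepsilon T+\mathrm{poly}.\tag{1}$$

It is told $w_t$ after round $t$. Without separability, information on the priors is necessary even in the batch problem [10]. A *separable streaming learner* needs (1) only on separable streams, and knows nothing about the weights except $W$.

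### 2.2 Exchanging Stream Instances for Known-Class Data

Let $D$ be any randomized test that maps $\ell$ labeled and $\ell$ unlabeled instances to $\{0,1\}$. Let $\Phi(Q_0,Q)$ be the probability that it outputs 1 when the two samples are drawn i.i.d. from $Q_0$ and $Q$. Take $1/\varepsilon$ to be an integer that is at least 20, and set

$$\beta=\frac{\varepsilon}{\ell},\qquad \rho=\frac{\varepsilon^3\beta^2}{4},\qquad \Lambda=\frac1{\beta\rho},\qquad M=\frac{\Lambda}{\beta}=\frac{4\ell^4}{\varepsilon^7}.$$

**Cells.** A cell consists of a region $R\subseteq\mathcal X$ and a list $(x_1,\Gamma_1),\dots,(x_r,\Gamma_r)$ with $\Gamma_i\subseteq R$. Its *load* $\lambda$, *live region* $C$ and *hybrid distribution* $Q$ are

$$\lambda=\sum_{i=1}^r\frac{\mathbb 1_{\Gamma_i}}{\hat P(\Gamma_i)},\qquad C=\{z\in R:\lambda(z)\le(1-\beta)\Lambda\},\qquad Q=\frac{(\Lambda-\lambda)\mathbb 1_R\,\hat P+\sum_{i}\delta_{x_i}}{\Lambda\hat P(R)}.\tag{2}$$

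Thus $Q$ starts at $\hat P_R$, and each list entry moves a fixed amount of mass from $\Gamma_i$ to $x_i$.

**Scores.** The cell's score $\varphi(z)$ is the probability that $D$ outputs 1 in the following experiment. The labeled sample comes from $\hat P_R$. The unlabeled sample has $z$ in a uniformly random position and draws from $Q$ elsewhere.

The estimate $\hat\varphi$ averages over stored independent draws of everything except $z$, including the coins of $D$. For a run of at most $N$ steps, we use $O(\beta^{-2}(b+\log(N/\beta\varepsilon)))$ draws per estimate.

> **Algorithm 1 (one step of SWAP).** The input is an auxiliary function $u:\mathcal X\to[0,1]$. Initially there are no cells.
>
> 1. Close every open cell with $\hat P(C)<\beta\hat P(R)$.
> 2. Let $F$ be the complement of the live regions of the open cells. If $\hat P(F)\ge\varepsilon$, open a cell with region $F$ and an empty list, and set $F=\emptyset$.
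> 3. For each open cell, draw a fresh estimate $\hat\varphi$. Split $C$ into *atoms* according to the value of $(\lfloor\hat\varphi/\beta\rfloor,\lfloor u/\varepsilon\rfloor)$.
> 4. Announce the set $E$, the union of $F$ and all atoms $\Gamma$ with $\hat P(\Gamma)<\rho$.
> 5. If a point $x\notin E$ is fed in, append $(x,\Gamma)$ to its cell, where $\Gamma$ is its atom.

**Proposition 1.** *Run SWAP for at most $N$ steps, with auxiliary functions and fed points chosen with full knowledge of the past.*

*(i) In every step, $\hat P(E)\le2\varepsilon$.*

*(ii) At any time, at most $M$ fed points belong to open cells.*

*(iii) With probability at least $1-\varepsilon$, every closed cell satisfies*

$$\Phi\Big(\hat P_R,\frac1r\sum_{i=1}^r\delta_{x_i}\Big)\le\Phi(\hat P_R,\hat P_R)+6\varepsilon,\qquad \mathrm{TV}\Big(\frac1r\sum_{i=1}^r\hat P_{\Gamma_i},\ \hat P_R\Big)\le2\varepsilon.$$

**Remark 1.** A hybrid argument needs to sample the part of the sequence that has not yet been replaced, but the adversary's future is unknown. The capacity $\Lambda$ resolves this: the mass still available for exchange is the explicit measure $(\Lambda-\lambda)\mathbb 1_R\hat P$. The adversary can avoid finishing a cell, but only by leaving part of it live. Live regions are disjoint, so this can happen in only polynomially many cells.

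## 3 Approach

Both learners work in epochs of polynomial length. Each epoch restarts SWAP and reuses the same labeled data. The accuracy $\varepsilon$ is rescaled by a factor $O(W)$ at the end.

**Separable streams.** Let $D$ be a presence test with gap $1/2$. If only augmented instances are fed to SWAP, Proposition 1(iii) prevents any cell from closing. Hence at most $M$ of them can be fed before the epoch ends.

It remains to find missed augmented instances without labels. Lemma 2 in the appendix builds a predicate $B(S,S',x)$ from the presence test and the closed-set learner. Given $m$ labeled examples $S$ and $m$ unlabeled instances $S'$, it decides whether a further unlabeled instance $x$ is augmented.

> **Algorithm 2.** Train a closed-set classifier $\hat c$ with expected error at most $\varepsilon$. An epoch has $J=M/\varepsilon$ blocks of $L$ rounds. For each block:
>
> 1. Start a step of SWAP with $u\equiv0$. Throughout the block, predict $\mathsf{ac}$ on $E$ and $\hat c(x_t)$ elsewhere.
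> 2. After the block, draw $S$ from the labeled data, and draw $S'$ and $x$ from the block, all uniformly with replacement.
> 3. Feed $x$ to SWAP if $x\notin E$ and $B(S,S',x)=1$.

**General streams.** For weights $w$ and a classifier $g$, define $v^{w,g}(x)\in[-W,W]^K$ by

$$v^{w,g}_k(x)=w_k\big(g_k(x)-g_{\mathsf{ac}}(x)\big).$$

The risk rewriting of [2], applied to the 0-1 loss, expresses the accuracy of $g$ in round $t$ as

$$P_t\big[g_y(x)\big]=P_t\,g_{\mathsf{ac}}+P\big[v_y^{w_t,g}(x)\big].\tag{3}$$

SWAP replaces the first term by an integral against $\hat P$. A model $q_t$ of the labels does the same for the second term, with an integrand that depends on $x$ alone. The resulting objective can be optimized separately at every point of $\mathcal X$.

From the batch learner, Lemma 4 constructs $q_t$ and a test $D$ that detects any pair with $(Q-Q_0)h_{\mathsf{ac}}\ge\varepsilon$ for some $h\in\mathcal H$. Let $Z=1/\rho+2KW$, and let $e_y$ be the $y$-th unit vector of $\mathbb R^K$.

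> **Algorithm 3.** An epoch has $N=\lceil\max\{2Z^2/\varepsilon^2,\,M/\varepsilon\}\rceil$ rounds, and $g_1$ predicts uniformly. In round $t$:
>
> 1. Start a step of SWAP with $u=g_{t,\mathsf{ac}}$. Predict with $\bar g_t$, which outputs $\mathsf{ac}$ on $E$ and follows $g_t$ elsewhere.
> 2. If $x_t\notin E$, feed it to SWAP and set $d_t=\mathbb 1_\Gamma/\hat P(\Gamma)$ for its atom $\Gamma$. Otherwise set $d_t=0$.
> 3. Round $w_t$ down to multiples of $\varepsilon$, obtaining $\hat w_t$. Find $q_t:\mathcal X\to[0,1]^K$ such that
> $$\hat P\langle e_y-q_t,v^{\hat w_t,g_t}\rangle\ge-\varepsilon,\qquad \hat P\langle e_y-q_t,v^{\hat w_t,h}\rangle\le2\varepsilon\quad\text{for all }h\in\mathcal H.\tag{4}$$
> 4. Put $\psi_{t,k}=\hat w_{t,k}q_{t,k}$ and $\psi_{t,\mathsf{ac}}=d_t-\sum_k\hat w_{t,k}q_{t,k}$. Define $g_{t+1}(z)$ as the Euclidean projection of $g_t(z)+(\varepsilon/Z^2)\psi_t(z)$ onto the simplex.

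All sets and functions are stored through their defining rules and evaluated on demand.

## 4 Theoretical Analysis

We first treat separable classes and then the general case. The proofs are in the appendix.

**Separable classes.**

**Theorem 1.** *For every family $\mathcal H$, the following are equivalent.*

*(a) There are an efficient closed-set learner and an efficient presence test.*

*(b) There are an efficient closed-set learner and an efficient proportion estimator.*

*(c) There is an efficient separable batch learner.*

*(d) There is an efficient separable streaming learner.*

**Remark 2.** In [2], estimating $\theta$ is a preliminary step that precedes training. Theorem 1 shows that, for separable classes, this step contains all the computational difficulty that LAC adds to closed-set learning. For $K=1$, closed-set learning is trivial. An algorithm that merely reports whether an i.i.d. batch contains a new class then suffices to identify the members of that class on an adversarial stream.

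**Corollary 1.** *An efficient separable streaming learner exists for:*

- *the linear classifiers $x\mapsto\arg\max_{j\in\mathcal Y}(\langle a_j,x\rangle+c_j)$, with ties broken in a fixed order, on integer vectors encoded in $b$ bits;*
- *every class with $K=1$ that is efficiently PAC learnable under random classification noise, including every class efficiently learnable from statistical queries [11].*

**General classes.** The next result allows the classes to overlap arbitrarily.

**Theorem 2.** *A family $\mathcal H$ has an efficient batch learner if and only if it has an efficient streaming learner.*

**Remark 3.** Both proofs treat each epoch separately. If the comparator $h$, or the separating hypothesis $h^*$, changes at $s$ predetermined times, then (1) holds with its additive term multiplied by $s+1$. New augmented classes may therefore keep replacing old ones, and no further labeled data are needed.

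**Overview of theoretical results.** Proposition 1 controls adversarial instances relative to $\hat P$. Every classifier produced has a short description, so the guarantee transfers to $P$ even though the adversary knows the labeled data (Lemma 1). For Theorem 1, Lemmas 2 and 3 supply the missing labels. For Theorem 2, identity (3) and Lemma 4 make labels unnecessary.

## 5 Related Work and Discussion

**Augmented classes and positive-unlabeled learning.** The case $K=1$ is learning from positive and unlabeled examples. Denis [12] related it to noise-tolerant learning, and Mansouri and Ben-David [10] study its sample complexity. Proportion estimation is analyzed in [13, 14]. Garg, Balakrishnan and Lipton [15] relate open set label shift to positive-unlabeled problems, an idea we use to handle unequal weights. All of these works concern a fixed testing distribution.

**Online label shift.** Wu et al. [3] and Bai et al. [4] combine unbiased risk estimators with online gradient methods, and Qian et al. [5] add a new class. These methods are far cheaper than ours. Our results concern the 0-1 loss, adversarial augmented instances, and every efficiently learnable class.

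**Adversarial injections.** In the model of Goel et al. [6], an adversary inserts instances into an i.i.d. stream, and the learner may abstain and receives labels. Tight tradeoffs [7] and agnostic guarantees [8] are now known in several versions of this model. Our learner receives no labels from the stream, and our question is computational.

**Testing, learning and dense models.** Vadhan [16] and Kothari and Livni [17] derive supervised learners from refutation algorithms. Patel et al. [18] prove an equivalence between batch-level and instance-level abstention under distribution shift. Lemma 2 is in this tradition. It combines Yao's hybrid argument [19] with the martingale boosting of Long and Servedio [20].

Proposition 1 can be viewed as an online counterpart of the dense model theorem [21], for tests that read many samples. The capacity construction and the two reductions built on it are, to our knowledge, new. The construction of $q_t$ follows [22, 23]. Subsampling to remove an adversary's adaptivity appears in [24].

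## 6 Conclusion

We have shown that an adversarial unlabeled stream with drifting priors makes learning with augmented classes at most polynomially harder. For separable classes, closed-set learning and proportion estimation are all that is required.

The reductions have two limitations. They call the batch algorithm on reweighted data, so they need a distribution-free guarantee. Their polynomials also have high degree, and we do not propose them as practical methods. Determining the smallest possible overhead remains open.

## Appendix: Proofs

We use a standard consequence of the Azuma–Hoeffding inequality. If each of $\xi_1,\dots,\xi_V$ is an average of $L$ martingale differences bounded by 1 in absolute value, then

$$\mathbb E\max_i|\xi_i|\le\sqrt{2\ln(2V)/L}.\tag{5}$$

### A.1 Proof of Proposition 1

**Part (i).** Live regions only shrink, and a new cell avoids the live regions of all open cells. Hence the live regions of open cells are disjoint. After line 2, every open cell has $\hat P(C)\ge\beta\hat P(R)\ge\beta\varepsilon$. It follows that there are at most $1/(\beta\varepsilon)$ open cells, and that

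$$\sum_{\text{open cells}}\hat P(R)\le1/\beta.\tag{6}$$

Each cell has at most $4/(\beta\varepsilon)$ atoms. The atoms of mass below $\rho$ therefore have total mass at most $4\rho/(\beta\varepsilon)^2=\varepsilon$. Also $\hat P(F)<\varepsilon$, which proves (i).

**Part (ii).** A fed point raises the load only on the live region, and by at most $1/\rho=\beta\Lambda$. Thus $\lambda\le\Lambda$ always. Each fed point raises $\hat P\lambda$ by exactly 1. So $Q$ in (2) is a probability distribution, and $r=\hat P\lambda\le\Lambda\hat P(R)$. Summing over open cells and using (6) gives (ii).

**Part (iii).** Apply Hoeffding's inequality and a union bound over the $2^b$ points, the open cells and the steps. With probability at least $1-\varepsilon$, every estimate satisfies $\|\hat\varphi-\varphi\|_\infty\le\beta$. Assume this event.

Fix a cell, and let $\eta=1/(\Lambda\hat P(R))$. Appending $(x,\Gamma)$ changes $Q$ to

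$$Q'=Q+\eta(\delta_x-\hat P_\Gamma).$$

Let $\bar D(z_1,\dots,z_\ell)$ be the output of $D$, averaged over its coins and a labeled sample from $\hat P_R$. Extend $\bar D$ multilinearly to signed measures. Changing one argument at a time gives

$$\Phi(\hat P_R,Q')-\Phi(\hat P_R,Q)=\eta\sum_{i=1}^{\ell}\bar D\big(\underbrace{Q',\dots,Q'}_{i-1},\ \delta_x-\hat P_\Gamma,\ Q,\dots,Q\big).$$

Since $\mathrm{TV}(Q,Q')\le\eta$, replacing $Q'$ by $Q$ changes the $i$-th summand by at most $2(i-1)\eta$. After these replacements, the sum equals $\ell(\varphi(x)-\hat P_\Gamma\varphi)$. The score $\varphi$ varies by at most $3\beta$ on $\Gamma$, which contains $x$. Therefore

$$\Phi(\hat P_R,Q')-\Phi(\hat P_R,Q)\le\eta\,(3\ell\beta+\ell^2\eta)\le4\varepsilon\eta,$$

where we used $\ell^2\eta\le\ell^2/(\Lambda\varepsilon)\le\varepsilon$. A cell receives at most $1/\eta$ points, so at all times

$$\Phi(\hat P_R,Q)\le\Phi(\hat P_R,\hat P_R)+4\varepsilon.$$

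When the cell closes, $\lambda>(1-\beta)\Lambda$ on a set of $\hat P_R$-mass at least $1-\beta$. Hence $r\eta\ge1-2\beta$. By (2), $Q$ is then within $2\beta$ of $\frac1r\sum_i\delta_{x_i}$ in total variation. Substituting this distribution for $Q$ changes $\Phi$ by at most $2\ell\beta=2\varepsilon$, which proves the first inequality.

Finally, $\hat P_R\ge\eta\lambda\hat P=r\eta\cdot\frac1r\sum_i\hat P_{\Gamma_i}$ as measures. Together with $r\eta\ge1-2\beta$, this proves the second inequality. ∎

### A.2 Running Time and Generalization

**Lemma 1.** *The classifiers used by Algorithms 2 and 3 can be evaluated in polynomial time. For some $n=\mathrm{poly}$, in every round*

$$\mathbb E\,|(P-\hat P)f|\le\varepsilon,$$

*where $f=\mathbb 1_E$ in Algorithm 2, and $f(x,y)=v_y^{\hat w_t,g}(x)$ in Algorithm 3, with $g=\bar g_t$ or $g$ a fixed member of $\mathcal H$.*

*Proof.* An epoch has polynomially many steps, and their number does not depend on $n$. For each step, record:

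- the cells opened and closed, and the draws that define the estimates $\hat\varphi$;
- the cell and the two indices that identify the atom of the fed point, and that atom's mass under $\hat P$;
- in Algorithm 3, the vector $\hat w_t$ and the sequence of updates that defines $q_t$ in Lemma 4.

Given $z$, one forward pass through this record computes its cell, its load, its atom, and the values $q_t(z)$ and $g_t(z)$ in every step. Each step multiplies the common denominator of these numbers by an integer with $\mathrm{poly}+O(\log n)$ bits, so bit lengths remain polynomial. Adding the list of current atoms of mass below $\rho$ determines $E$. Masses under $\hat P$ are computed by making this pass for every labeled example.

The record has at most $\sigma=\mathrm{poly}\cdot(\log n)^{O(1)}$ bits. Thus $f$ lies in a set of at most $2^{\sigma+1}$ functions, bounded by $W$, and this set does not depend on the data. By (5), the expected maximal deviation over the set is $O(W\sqrt{\sigma/n})$. This is at most $\varepsilon$ for a polynomial $n$. ∎

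### A.3 Proof of Theorem 1

We first solve a batch problem with unknown weights.

**Lemma 2.** *Assume (a). For every $\delta>0$ there is a randomized predicate $B$, with sample size $m$ and running time polynomial in $b,K,W,1/\delta$, with the following property. Let $U$ be any separable distribution of the form in Definition 1. For independent $S\sim P^m$, unlabeled $S'\sim U^m$ and $(x,y)\sim U$,*

$$\Pr\big[B(S,S',x)\ne\mathbb 1[y=\mathsf{ac}]\big]\le\delta.$$

*Proof.* Put $\delta'=\delta/10$.

*Step 1: removing unequal weights.* Train a closed-set classifier $c$ on part of $S$, and let $e=P(c(x)\ne y)$. Replace the known part $w_yP$ of $U$ by $w_{c(x)}P$ and renormalize, obtaining $\tilde U$.

If $We\le1/2$, then $\mathrm{TV}(U,\tilde U)\le We$. In that case the known part of $\tilde U$ has density at most $2W$ with respect to $P$, and this density is constant on each set $\{c=k\}$.

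The remaining steps use fresh labeled examples and $m'$ unlabeled instances, where $m'$ does not depend on the accuracy of $c$. Require $\mathbb Ee\le\delta'/((m'+3)W)$. At a cost of $\delta'$ in probability, we may then assume that $We\le1/2$ and that the unlabeled instances and $(x,y)$ come from $\tilde U$.

*Step 2: a branching program.* Let $\ell'$ be the sample size of the presence test with gap $\delta'$. Set

$$\gamma=\frac1{48\ell'},\qquad I=\Big\lceil\frac{\ln(3W/\delta')}{2\gamma^2}\Big\rceil,\qquad V=K(I+1)^2,\qquad \tau=\frac{\delta'}{WV}.$$

An instance $x$ starts at the node $(c(x),0,0)$. From $(k,i,j)$ it either stops or moves to $(k,i+1,j\pm1)$. At level $i=I$, it is declared augmented exactly when $j>0$. There are at most $V$ nodes, and we build them level by level.

At a node $\nu$, estimate to within $\tau/2$ the probabilities of reaching $\nu$ under $P$ and under $\tilde U$. If the first estimate is at most $\tau$, stop and declare "augmented". Otherwise, if the second is at most $\tau$, stop and declare "known".

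In the remaining case, rejection sampling gives access to the conditional distributions $P_\nu$ and $\tilde U_\nu$ at the node. Since $c$ is constant there, $\tilde U_\nu=\theta_\nu P_\nu+(1-\theta_\nu)A_\nu$ is a separable batch input.

Draw a function $f:\mathcal X\to\{0,1\}$ as follows. Fix the coins of the test, a labeled sample from $P_\nu$, and a uniformly random unlabeled position. Fill the earlier positions from $\tilde U_\nu$ and the later ones from $P_\nu$. Let $f(z)$ be the output with $z$ in the chosen position.

If $\theta_\nu\le1-\delta'$, telescoping over the position gives

$$\mathbb E(\tilde U_\nu-P_\nu)f\ge\frac1{3\ell'}=16\gamma.$$

Hence the gap $(\tilde U_\nu-P_\nu)f$ is at least $8\gamma$ with probability at least $8\gamma$.

Draw $O(\gamma^{-1}\log(V/\delta'))$ such functions, and estimate both means of each to within $\gamma$. If no estimated gap reaches $6\gamma$, stop and declare "known". Otherwise take a function $f$ whose estimated gap does, and let $a$ be its estimated $P_\nu$-mean plus $3\gamma$. Move to $j+1$ with probability $(1+f(x)-a)/2$, and to $j-1$ otherwise.

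With polynomially many samples, all of these estimates, rejection samplers and searches succeed except with probability $\delta'$.

*Step 3: the error.* On that event, every node that does not stop satisfies

$$P_\nu f\le a-2\gamma,\qquad A_\nu f\ge\tilde U_\nu f\ge a+2\gamma.$$

Under $P$, the probabilities of reaching the nodes obey the forward equations of a stopped Markov chain whose $\pm1$ steps have mean at most $-2\gamma$. Under the augmented part of $\tilde U$, the same holds with mean at least $2\gamma$. By the Azuma–Hoeffding inequality, errors at level $I$ have $\tilde U$-mass at most $(2W+1)e^{-2\gamma^2I}\le\delta'$.

The first two stopping rules cost at most $4W\tau V+2\tau V\le6\delta'$. The third applies only where $1-\theta_\nu<\delta'$. An instance stops at most once, so this rule costs at most $\delta'$ in total. Adding the costs of Steps 1 and 2 gives $10\delta'=\delta$. ∎

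**Lemma 3.** *For $L$ and $n$ at least a suitable polynomial in $b,K,m,1/\delta$, each call of $B$ in Algorithm 2 errs with probability at most $2\delta$.*

*Proof.* Let $H$ be the error probability of $B$ over its coins, viewed as a function of $2m+1$ points of $\mathcal X\times\mathcal Y$. Let $\hat U$ be the empirical distribution of the pairs $(x_t,y_t)$ in the block, and let $\bar U$ be the average of the distributions $P_t$ over the block. Every realization of $\bar U$ satisfies the hypothesis of Lemma 2. Thus

$$(P^m\times\bar U^{m+1})H\le\delta.$$

Replace $P$ by $\hat P$ and $\bar U$ by $\hat U$, one coordinate at a time. Each replacement changes the integral by at most $\max_f|(\hat P-P)f|$ or $\max_f|(\hat U-\bar U)f|$. Here $f$ ranges over the functions obtained by fixing all but one argument of $H$.

There are at most $(2m+1)(2^b(K+1))^{2m}$ such functions, and they do not depend on the data. Each deviation is an average of bounded martingale differences. By (5), the expected total change is

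$$O\Big(m\sqrt{m(b+\log(K+1))/\min\{n,L\}}\Big),$$

which is at most $\delta$ for polynomial $L$ and $n$. ∎

**(a) ⇒ (d).** Run Algorithm 2 with $\delta=\varepsilon/J$, and consider a complete epoch. Except with probability $2\delta J+\varepsilon=3\varepsilon$, all calls of $B$ are correct and the conclusion of Proposition 1(iii) holds.

On this event, every fed point has $h^*(x)=\mathsf{ac}$. If a cell closed, then $\hat P_R$ and the empirical distribution of its fed points would form a separable input with $\theta=0$. The presence test and Proposition 1(iii) would give $2/3\le1/3+6\varepsilon$, which is false. So no cell closes, and at most $M$ points are fed.

On the same event, the sampled instance $x$ is fed exactly when it is augmented and was not flagged. The expected number of blocks in which $x$ is such a miss is therefore at most $M+3\varepsilon J=4\varepsilon J$. Since $x$ is uniform in its block, the expected number of missed augmented instances in the epoch is at most $4\varepsilon JL$.

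The set $E$ is fixed before $x_t$ is drawn. By Proposition 1(i) and Lemma 1, the probability of a mistake on a known-class instance in any round is at most

$$W\,\mathbb E\big[P(E)+P(\hat c(x)\ne y)\big]\le4W\varepsilon.$$

Allowing for one incomplete epoch, the expected number of mistakes is at most $8W\varepsilon T+JL$. Rescaling $\varepsilon$ gives (1).

**(d) ⇒ (c) and (d) ⇒ (b).** Run the streaming learner with $W=1$ on an i.i.d. stream from $P_{te}$. Choose a polynomial $T$ for which the additive term in (1) is at most $\varepsilon T$. Output the prediction rule of a uniformly random round, with its coins fixed. Its expected excess error is at most $2\varepsilon$, which gives (c) and a closed-set learner.

This construction does not use $\theta$. For any classifier $g$, the quantity $|P_{te}\,g_{\mathsf{ac}}-(1-\theta)|$ is at most the error of $g$. Counting the flags on fresh unlabeled data and applying Markov's inequality gives (b).

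**(b) ⇒ (a).** Estimate $\theta$ to within $\varepsilon/3$, and output 1 if the estimate is below $1-\varepsilon/2$.

**(c) ⇒ (a).** The closed-set learner is the case $\theta=1$. For the test, use $(P+P_{te})/2$ as the unlabeled distribution. Its proportion is $\theta'=(1+\theta)/2$. If $g$ has error $e$ under this distribution, then

$$(P_{te}-P)g_{\mathsf{ac}}=(1-\theta)\,(A-P)g_{\mathsf{ac}}\ge1-\theta-2e.$$

Let $m_0$ be the batch learner's sample size at accuracy $\varepsilon/8$. Run it with every proportion on a grid of mesh $\varepsilon/(8(m_0+1))$.

Consider the grid value nearest to $\theta'$. The joint law of the samples and a test point is within $\varepsilon/8$, in total variation, of the law that has this proportion. For this value $\mathbb Ee\le\varepsilon/4$, and so $\mathbb E(P_{te}-P)g_{\mathsf{ac}}\ge\varepsilon/2$ whenever $\theta\le1-\varepsilon$.

If $\theta=1$, this expectation is zero for every grid value. Estimating all these expectations by independent repetitions distinguishes the two cases. ∎

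### A.4 Proof of Corollary 1

We verify (c). With equal probability, draw an instance from $P$ and tag it "known", or draw one from $P_{te}$ and tag it "augmented". Then change each "augmented" tag to "known" with probability $\kappa=\theta/(1+2\theta)\le1/3$.

An augmented instance gets the wrong tag with probability $\kappa$. A known-class instance gets the wrong tag with probability $(1-\kappa)\theta/(1+\theta)=\kappa$. The tags are therefore true labels under random classification noise of rate $\kappa$. The error under $P_{te}$ is at most twice the error under this mixture, which proves the second claim.

For linear classifiers we use the theorem of [25]: halfspaces over points with $b$-bit descriptions are PAC learnable under random classification noise of rate $\kappa<1/2$, in time polynomial in $b$, $1/\varepsilon$, $1/(1-2\kappa)$ and the inverse failure probability.

First learn a closed-set classifier $c$ by linear programming. On the region $\{c=k\}$, the halfspace that compares the true scores of $\mathsf{ac}$ and $k$ is correct on all augmented instances and on all instances of class $k$.

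Draw a polynomial tagged sample, large enough that with probability $1-\varepsilon$ every region of mass at least $\varepsilon/K$ contains enough points for [25]. Run that algorithm in each region with enough points, with accuracy $\varepsilon$ and failure probability $\varepsilon/K$. In region $k$, predict $\mathsf{ac}$ or $k$ according to the result. In the other regions, predict $c(x)$.

The sample size does not depend on the accuracy of $c$. We can therefore make $c$ so accurate that deleting its misclassified known instances from the distribution changes the law of the sample and a test point by at most $\varepsilon$. The expected error is then $O(\varepsilon)$. ∎

### A.5 Proof of Theorem 2

A streaming learner gives a batch learner as in the proof of (d) ⇒ (c), with announced weights $w_{t,k}=\theta$. For the converse, assume an efficient batch learner.

**Lemma 4.** *(i) There is an efficient test $D$ with $\Phi(Q_0,Q_0)\le1/3$, and with $\Phi(Q_0,Q)\ge2/3$ whenever $(Q-Q_0)h_{\mathsf{ac}}\ge\varepsilon$ for some $h\in\mathcal H$.*

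*(ii) A function $q_t$ satisfying (4) can be found in polynomial time with probability at least $1-\varepsilon/N$.*

*Proof.* We first use the batch learner to maximize payoffs. Let $p\in[-a,a]^{\mathcal Y}$ be a random payoff vector with an explicit finite law, and suppose that $x$ can be sampled given $p$. Let $\bar p$ be the mean of the coordinates of $p$. Give $x$ the label $j$ with probability

$$\frac1{K+1}\Big(1+\frac{p_j-\bar p}{4a}\Big).$$

This defines a batch input whose proportion is explicit and whose known part can be sampled. The accuracy of a classifier $g$ equals a constant plus $\mathbb E\,p_{g(x)}/(4a(K+1))$. The batch learner thus returns a circuit whose expected payoff is within any inverse-polynomial tolerance of the best in $\mathcal H$.

*Part (i).* Let $p_k=0$ for $k\in[K]$, and let $p_{\mathsf{ac}}$ be a uniform sign. Draw $x$ from $Q$ if $p_{\mathsf{ac}}=1$, and from $Q_0$ otherwise. The payoff of $g$ is $\frac12(Q-Q_0)g_{\mathsf{ac}}$.

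With tolerance $\varepsilon/4$, the expected payoff of the returned circuit is zero if $Q=Q_0$, and at least $\varepsilon/4$ under the stated alternative. Estimate it by $O(\varepsilon^{-2})$ independent repetitions, and output 1 if the estimate exceeds $\varepsilon/8$.

*Part (ii).* Start with $q=0$. The quantity $\hat P\langle e_y-q,v^{\hat w_t,g}\rangle$ is a payoff of the above form with $a=KW$, and it can be evaluated exactly. A run with tolerance $\varepsilon/2$ is within $\varepsilon$ of the best in $\mathcal H$ with probability at least $\varepsilon/(4a+2\varepsilon)$. Keeping the best of polynomially many runs therefore gives such a circuit $g'$, except with exponentially small probability.

If the first condition in (4) fails, let $f=-v^{\hat w_t,g_t}$. Otherwise compute $g'$. If its payoff is at most $\varepsilon$, then (4) holds and we stop. If not, let $f=v^{\hat w_t,g'}$.

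In either case $\hat P\langle e_y-q,f\rangle>\varepsilon$ and $\|f\|_2^2\le KW^2$. Replace $q$ by $q+\varepsilon f/(KW^2)$, clipped to $[0,1]^K$. This lowers $\hat P\|e_y-q\|_2^2$ by at least $\varepsilon^2/(KW^2)$. That quantity starts at 1, so there are at most $KW^2/\varepsilon^2$ updates. ∎

**Proof of Theorem 2.** Fix $h\in\mathcal H$ and a complete epoch of Algorithm 3. Except with probability $2\varepsilon$, the conclusion of Proposition 1(iii) holds and (4) holds in every round. We first work on this event.

Let $\chi_t$ indicate that $x_t$ lies in the set $E$ of round $t$. Define the empirical version of (3),

$$G_t(g)=g_{\mathsf{ac}}(x_t)+\hat P\big[v_y^{\hat w_t,g}(x)\big].$$

By the definition of $\psi_t$, every classifier $g$ satisfies, at every point,

$$\langle\psi_t,g\rangle=d_t\,g_{\mathsf{ac}}+\langle q_t,v^{\hat w_t,g}\rangle.$$

*The learner.* The function $g_{t,\mathsf{ac}}$ varies by at most $\varepsilon$ on an atom, so

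$$\bar g_{t,\mathsf{ac}}(x_t)\ge\chi_t+\hat P(d_t\,g_{t,\mathsf{ac}})-\varepsilon.$$

The classifiers $\bar g_t$ and $g_t$ differ on a set of $\hat P$-mass at most $2\varepsilon$. With the first condition in (4), this gives

$$G_t(\bar g_t)\ge\chi_t+\hat P\langle\psi_t,g_t\rangle-(2+4W)\varepsilon.\tag{7}$$

*The comparator.* For a closed cell, Proposition 1(iii) gives

$$\Phi\Big(\hat P_R,\frac1r\sum_i\delta_{x_i}\Big)\le\frac13+6\varepsilon<\frac23.$$

By Lemma 4(i) and the total variation bound in Proposition 1(iii),

$$\frac1r\sum_ih_{\mathsf{ac}}(x_i)\le\hat P_R\,h_{\mathsf{ac}}+\varepsilon\le\frac1r\sum_i\hat P_{\Gamma_i}h_{\mathsf{ac}}+3\varepsilon.$$

At most $M\le\varepsilon N$ fed points remain in open cells. Summing over cells and using the second condition in (4), we obtain

$$\sum_tG_t(h)\le\sum_t\big(\chi_t+\hat P\langle\psi_t,h\rangle\big)+6\varepsilon N.\tag{8}$$

*Pointwise regret.* At each $z$, the update of $g_t(z)$ is projected gradient ascent on the simplex, with step size $\varepsilon/Z^2$ and $\|\psi_t(z)\|_2\le Z$. The simplex has squared diameter 2. The standard bound [26], which holds for every sequence of gradients, gives

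$$\sum_t\langle\psi_t(z),h(z)-g_t(z)\rangle\le\frac{Z^2}{\varepsilon}+\frac{\varepsilon N}{2}\le\varepsilon N.$$

Integrating against $\hat P$ and combining with (7) and (8) yields

$$\sum_t\big(G_t(h)-G_t(\bar g_t)\big)\le(9+4W)\varepsilon N.$$

*From the estimate to the true accuracy.* On the failure event, the last sum is at most $(1+2W)N$. Its expectation is therefore $O(W\varepsilon N)$.

Both $\bar g_t$ and $h$ are fixed before $x_t$ is drawn. By (3), the expected accuracy of either classifier differs from its value of $\mathbb EG_t$ by at most $2\varepsilon$: one $\varepsilon$ comes from rounding $w_t$, and one from Lemma 1. The expected excess number of mistakes in the epoch is thus $O(W\varepsilon N)$.

Summing over epochs gives $O(W\varepsilon T)+N$. Rescaling $\varepsilon$ proves (1). ∎
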